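\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\begin{document}

\title{Portfolio Liquidation with Self-Exciting Order Flow:\\ Volatility Manipulation and the Critical Bid-Ask Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study portfolio liquidation under linear transient price impact when market orders follow a linear or quadratic Hawkes process. The large investor observes this process, and her orders excite it like all other orders. The propagator is continuous and of locally bounded variation, the excitation kernels are locally bounded, and the linear kernel has mass near zero. We prove that price manipulation is impossible on a given horizon if and only if the half spread is at least a critical value, which is determined by a scalar Riccati--Volterra equation. Below this value the investor profits from generating volatility and trading against it, and her expected cost is unbounded from below. The critical value is strictly positive unless the propagator makes the price a martingale. If the propagator converges at infinity and the quadratic feedback kernel is square integrable, we obtain the criterion for all horizons in closed form. It consists of a lower bound on the spread in terms of the branching ratio and of a positive definiteness condition. In a critical market these conditions determine the shape of the propagator. As long as the solution of the Riccati--Volterra equation is finite, we also compute the value of the liquidation problem in the limit of small orders and small spreads above the threshold.
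\end{abstract}

\section{Introduction}

Fix a horizon $T\in(0,\infty)$ and a position $x\in\bR$. This paper is about the stochastic control problem
\begin{equation}\label{cost}
\inf_Z J(Z),\qquad J(Z):=\bE\left[\int_{[0,T]}\Big(Y_t-\frac{G(0)}2\Delta Z_t\Big)dZ_t+s|Z|_T+\lambda\int_0^TX_t^2\,dt\right].
\end{equation}
The control is an adapted process of finite variation with Jordan decomposition $Z=Z^+-Z^-$ and total variation $|Z|=Z^++Z^-$. The state dynamics are
\begin{equation}\label{state}
\left\{\begin{aligned}
&X_t=x-Z_t,\qquad X_T=0,\qquad U^\pm=Z^\pm+N^\pm,\qquad U=U^+-U^-,\\
&Y_t=\int_{[0,t]}G(t-u)\,dU_u,\\
&\zeta^\pm_t=\mu+\int_{[0,t)}\varphi_1(t-u)\,dU^\pm_u+\int_{[0,t)}\varphi_2(t-u)\,dU^\mp_u+\frac1{2q}\bigg|\int_{[0,t)}k(t-u)\,dU_u\bigg|^2,
\end{aligned}\right.
\end{equation}
where $N^\pm$ are increasing jump processes with compensators $\int\zeta^\pm_t\,dt$.

Here $X$ is the inventory of a large investor, $Z^\pm$ are her cumulative sales and purchases, and $N^\pm$ are those of the other traders, whose typical order size is $q$. All orders move the price through the same propagator $G$, and all orders trigger further orders in the same way. The kernels $\varphi_1$ and $\varphi_2$ describe self- and cross-excitation. The kernel $k$, which may be zero, describes the rise in activity that follows a trend of either sign. The investor pays the half spread $s$ on every share, and $\lambda$ weighs her inventory risk.

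The problem is not linear-quadratic, because the strategy controls the \emph{variance} of the order flow as well as its mean. We determine when the investor can turn this into a profit.

\subsection{Liquidation models and price manipulation}

Following Huberman and Stanzl \cite{HS} and Gatheral \cite{Gatheral}, a market impact model is considered viable only if no round trip has a negative expected cost. For linear transient impact of the type introduced by Obizhaeva and Wang \cite{OW}, the classical condition is that the propagator be positive definite; see Alfonsi et al.~\cite{ASS} and Gatheral et al.~\cite{GSS}. For nonlinear impact we refer to the recent work of Lee \cite{Lee}, who builds manipulations from rapidly alternating trades. In these papers the fluctuations of the price are exogenous.

Hawkes order flow has entered the liquidation literature in two ways. Alfonsi and Blanc \cite{AB,AB2} let the investor observe the flow and react to it, but her own orders do not excite it. They show that, without a spread, reacting to other orders is profitable unless the price is a martingale. In \cite[Remark 2.8]{AB} they ask for a tractable model in which all market orders contribute equally to the excitation. The propagator that makes the price a martingale was identified by Jaisson \cite{Jaisson}. It is the starting point of the theory of Jusselin and Rosenbaum \cite{JR}.

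In the second approach the investor does excite the flow, but only its mean enters her problem. This is the case in Cay\'e and Muhle-Karbe \cite{CMK}, Chen et al.~\cite{CHT} and Fu et al.~\cite{FHX1}. Our starting point is the paper of Fu, Horst and Xia \cite{FHX}. They combine the expected child order flow with exogenous noise in the impact process and solve the resulting mean-field control problem with semimartingale strategies. They replace the realized child orders by their expectation partly for tractability and partly because child orders cannot be identified as such. Their value function decreases in the variance of the noise. Since realized child orders are noisy, this suggests that an investor who sees the aggregate flow may want to produce noise herself.

The quadratic term in \eqref{state} is of the type introduced by Blanc et al.~\cite{BDB} to capture the Zumbach effect. Calibrated linear and quadratic Hawkes models are often close to critical; see Hardiman et al.~\cite{HBB} and Fosset et al.~\cite{FBB}. Wyart et al.~\cite{Wyart} relate the spread to the impact of a trade by examining the profits of simple strategies that leave the order flow unchanged.

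\subsection{Contributions to control and no-manipulation theory}

To the best of our knowledge, we give the first necessary and sufficient condition for the absence of manipulation in a Hawkes model where the investor both excites the realized flow and reacts to it. Under the regularity assumptions of Section \ref{sec-main}, there is a critical half spread $s^*(T)\in[0,\infty]$ such that manipulation on $[0,T]$ is impossible if and only if $s\ge s^*(T)$. For $s<s^*(T)$ the value of \eqref{cost} is $-\infty$. The threshold vanishes only for Jaisson's propagator. In particular, the zero-spread Hawkes market whose expected flow is that of \cite{FHX} is ill posed for arbitrarily weak feedback, on every horizon and for every $\lambda$.

Suppose now that $\lambda=0$, that $G$ converges at infinity and that $k$ is square integrable. Let $n$ be the branching ratio of the linear part. Let $\Gamma$ be the propagator and $R$ the autocorrelation function of $k$, both corrected for expected child orders. Outside the martingale case, manipulation is impossible on all horizons if and only if $n<1$, $\Gamma(0)>\Gamma(\infty)$,
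\[
s\ge q\,\frac{n}{1-n}\,\frac{\Gamma(0)-\Gamma(\infty)}2
\qquad\text{and}\qquad
\frac{\Gamma-\Gamma(\infty)}{\Gamma(0)-\Gamma(\infty)}-\frac{R}{1-n}\quad\text{is positive definite}.
\]
The first condition makes churning unprofitable. The second replaces the classical positive definiteness condition, and no spread can make up for its failure. If the total branching ratio equals one, the second condition becomes an identity: impact must decay exactly like $R$.

The proofs rest on a shadow price $w$ for the variance of the order flow. It solves a scalar Volterra equation whose nonlinearity is the value of a deterministic quadratic problem. Pricing variance at $w$ gives a lower bound for the cost of every adapted strategy. The strategy that this bound suggests reacts to every single order, so its spread cost is of the same order as its gain. We use instead strategies that net the incoming orders over finitely many sets of times. The turnover of their reactions grows only like the square root of the variance, and we show that they approximate $w$ even where it is infinite. When $w(T)<\infty$, the same bounds give the value of \eqref{cost} for small orders and small spreads above the threshold. They also give the optimal churning rate under a small instantaneous impact.

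Section \ref{sec-main} contains the model and the results. We analyze the Riccati--Volterra equation in Section \ref{sec-ric} and carry out the verification in Section \ref{sec-ver}. Examples and concluding remarks follow in Sections \ref{sec-ex} and \ref{sec-con}. A discrete time argument is deferred to the appendix.

\medskip
\noindent\textbf{Notation.} Measures are finite and signed. The mass of $\nu$ is $\nu(\bR)$, and $\|\nu\|$ is its total variation. Kernels are extended by zero to negative arguments, and $f*\nu(t):=\int_{[0,t]}f(t-u)\,\nu(du)$. A function $\Phi$ on $\bR_+$ is positive definite if $\iint\Phi(|t-u|)\,\nu(dt)\nu(du)\ge0$ for every compactly supported $\nu$. We write $\|\cdot\|_p$ for the norm of $L^p[0,T]$ and set $0\cdot\infty=0$. The constant $C$ may change from line to line.

\section{Model and main results}\label{sec-main}

\subsection{The order flow}

The following \textbf{standing assumption} is in force in all statements.
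\begin{enumerate}
\item The propagator $G:\bR_+\to\bR$ is continuous and of locally bounded variation.
\item The kernels $\varphi_1,\varphi_2:\bR_+\to\bR_+$ and $k:\bR_+\to\bR^d$ are Borel and locally bounded. The function $\varphi:=\varphi_1+\varphi_2$ satisfies $\int_0^t\varphi>0$ for every $t>0$.
\item Order sizes have a law $F$ on $(0,\infty)$ with mean $\bar y$, and $q:=\bar y^{-1}\int y^2F(dy)$ is finite.
\item The constants $\mu,s,\lambda$ are finite and nonnegative.
\end{enumerate}

Since the law of $N^\pm$ depends on the strategy, we use a weak formulation. An \emph{admissible strategy} consists of a filtered probability space satisfying the usual conditions, together with
\begin{itemize}
\item an adapted c\`adl\`ag process $Z$ of finite variation with $Z_{0-}=0$, $Z_T=x$ and $\bE[|Z|_T^2]<\infty$;
\item a non-explosive marked point process on $[0,T]$, whose marks are a sign and a size, such that the orders of sign $\pm$ have the compensator $\bar y^{-1}\zeta^\pm_t\,dt\,F(dy)$.
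\end{itemize}
Here $N^\pm_t$ is the total size of the orders of sign $\pm$ up to time $t$, and $\zeta^\pm$ is given by \eqref{state}. We denote a strategy by $Z$ and put
\[
M_t:=N^+_t-N^-_t-\int_0^t(\zeta^+_u-\zeta^-_u)\,du,\qquad \sigma^2:=2\mu q .
\]
Thus $M$ is the unexpected part of the order imbalance, and $\sigma^2$ is the variance rate of the exogenous orders.

Let $\tilde\varphi:=\varphi_1-\varphi_2$. Expected child orders are accounted for by the kernels
\[
\psi:=\sum_{j\ge1}\tilde\varphi^{*j},\qquad \Gamma:=G+G*\psi,\qquad h:=k+k*\psi .
\]
The functions $\psi$ and $h$ are locally bounded. The function $\Gamma$ is continuous and of locally bounded variation, and $\Gamma(0)=G(0)$. We write
\[
\cE(\nu,\nu'):=\iint\Gamma(|t-u|)\,\nu(dt)\nu'(du),\qquad \cE(\nu):=\cE(\nu,\nu).
\]

\subsection{The optimization problem}

As usual, the transaction price is a martingale minus $Y$, and the martingale is omitted from the expected cost. The first integral in \eqref{cost} equals
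\[
\int_{[0,T]}\Big(Y_{t-}\,dZ_t+\frac{G(0)}2\,d[Z]_t+G(0)\,d[Z,M]_t\Big),
\]
which is the form of the cost in \cite{FHX}. We denote by $V(T,x)$ the infimum of $J$ over all admissible strategies.

A \emph{price manipulation on $[0,T]$} is an admissible strategy with $J(Z)<0$ for $x=0$, $\lambda=0$ and $\mu=0$. We take $\mu=0$ so that every order in the market is ultimately caused by the investor. For $\mu>0$ she may also earn money by supplying liquidity to exogenous orders, as in \cite{AB}. The question is then whether her profit is bounded, and our results address this as well.

\subsubsection{The Riccati--Volterra equation}

For $\tau\ge0$, a Borel function $f$ with values in $[0,\infty]$ and a measure $\nu$ on $[0,\tau]$, let
\begin{align*}
Q^f_\tau(\nu)&:=\frac12\cE(\nu)+\lambda\int_0^\tau\nu((r,\tau])^2\,dr-\int_0^\tau f(\tau-r)\,|h*\nu(r)|^2\,dr,\\
c^f(\tau)&:=\inf\big\{Q^f_\tau(\nu):\nu([0,\tau])=1\big\}.
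\end{align*}
If $\nu$ is a measure on $[t,T]$, then $Q^f_{T-t}(\nu)$ refers to its translate on $[0,T-t]$. The equation that governs our problem is
\begin{equation}\label{riccati}
w=\cT w,\qquad\text{where}\quad \cT f:=\frac{G(0)}2-c^f+\varphi*f .
\end{equation}
By Proposition \ref{prop-basic} it has a smallest solution $w:\bR_+\to[0,\infty]$, which is nondecreasing. This solution depends on the kernels and on $\lambda$, but not on $\mu$, $s$ or $F$.

The number $w(\tau)$ is the value to the investor of one unit of order flow variance when $\tau$ units of time remain. She earns $G(0)/2$ by taking the other side of a unit shock and pays $c^w(\tau)$ to unwind the position. The shock also has offspring, whose value is $\varphi*w(\tau)$. We define
\begin{equation}\label{defs}
c:=c^w,\qquad s^*(T):=q\,(\varphi*w)(T),
\end{equation}
and, if $w(T)<\infty$,
\[
V_0(T,x):=c(T)x^2-\sigma^2\int_0^Tw(\tau)\,d\tau .
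\]

\subsubsection{The main results}

\begin{theorem}\label{thm-main}
Let $T>0$.
\begin{itemize}
\item[i)] If $s<s^*(T)$, then $V(T,x)=-\infty$ for all $x\in\bR$ and $\mu\ge0$. This remains true if only absolutely continuous strategies are allowed.
\item[ii)] If $w(T)<\infty$, then $V_0(T,x)$ is finite and every admissible strategy satisfies
\begin{equation}\label{lower}
J(Z)\ge V_0(T,x)+\bE\int_{[0,T]}\big(s-s^*(T-t)\big)\,d|Z|_t .
\end{equation}
If in addition $s\ge s^*(T)$, then $V(T,x)\ge V_0(T,x)$.
\item[iii)] Let $\lambda=0$. There is no price manipulation on $[0,T]$ if and only if $s\ge s^*(T)$.
\item[iv)] We have $s^*(T)=0$ if and only if $\Gamma$ is constant on $[0,T]$, that is, if and only if
\begin{equation}\label{mart}
G(t)=G(0)\Big(1-\int_0^t\tilde\varphi(u)\,du\Big)\qquad\text{for } t\in[0,T].
\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{mart} is the martingale condition of \cite{Jaisson,AB2}. For the next result let $n:=\int_0^\infty\varphi\in(0,\infty]$. Suppose that $G$ has a finite limit $G(\infty)$ and that $k\in L^2(\bR_+)$. If $n<1$, then $\psi$ is integrable, $h$ is square integrable, and we may define
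\[
\Gamma(\infty):=\lim_{t\to\infty}\Gamma(t)=\frac{G(\infty)}{1-\int_0^\infty\tilde\varphi},\qquad
\Theta:=\Gamma(0)-\Gamma(\infty),\qquad R(t):=\int_0^\infty h(u)\cdot h(u+t)\,du .
\]

\begin{theorem}\label{thm-all}
Let $\lambda=0$, let $G$ have a finite limit at infinity, and let $k\in L^2(\bR_+)$. For every $\mu\ge0$ the following are equivalent.
\begin{itemize}
\item[a)] There is no price manipulation on any horizon.
\item[b)] $V(T,x)>-\infty$ for all $T>0$ and $x\in\bR$.
\item[c)] Either $\Gamma$ is constant, or $n<1$, $\Theta>0$,
\begin{equation}\label{criterion}
s\ge\frac{q\,n\,\Theta}{2(1-n)}\qquad\text{and}\qquad \Phi:=\Gamma-\Gamma(\infty)-\frac{\Theta}{1-n}R\quad\text{is positive definite}.
\end{equation}
\end{itemize}
\end{theorem}

By \eqref{variance} below, the total branching ratio of the market without the investor is $n+R(0)$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm-all}, suppose that some finite spread rules out price manipulation on all horizons. Then either $\Gamma$ is constant, or $n<1$ and $n+R(0)\le1$. If $n<1$ and $n+R(0)=1$, then
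\begin{equation}\label{rigid}
\Gamma(t)=\Gamma(\infty)+\Theta\,\frac{R(t)}{R(0)},\qquad t\ge0 .
\end{equation}
\end{corollary}

Our last theorem describes optimal trading on both sides of the threshold. For a measure $\nu$ on $[t,T]$ let $X^{t,\nu}(r):=1_{\{r\ge t\}}\nu((r,T])$ be the associated inventory. One part of the theorem needs the following coercivity condition: for some $\kappa>0$,
\begin{equation}\label{coercive}
Q^w_T(\nu)\ge\kappa\,\|X^{0,\nu}\|_2^2\qquad\text{for all $\nu$ on $[0,T]$ of mass zero}.
\end{equation}

\begin{theorem}\label{thm-limits}
Fix the kernels, $\lambda$, $T$ and $x$, and suppose that $w(T)<\infty$.
\begin{itemize}
\item[i)] Consider a sequence of markets with $q\to0$, $s\to0$, $s\ge s^*(T)$ and $\sigma^2=2\mu q$ fixed. Then $V(T,x)\to V_0(T,x)$.
\item[ii)] Assume \eqref{coercive}. For each $t\in[0,T]$, the inventories $X^{t,\nu}$ along any minimizing sequence for $c(T-t)$ converge in $L^2[0,T]$ to the same function $\chi_t$. If $s\ge s^*(T)$, every admissible strategy satisfies
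\[
\frac\kappa2\,\bE\Big\|X-x\chi_0-\int_0^T\chi_t\,dM_t\Big\|_2^2\le J(Z)-V_0(T,x).
\]
In particular, the left side tends to zero for asymptotically optimal strategies in i).
\item[iii)] Fix $\mu$, $s$ and $F$. For $\varepsilon>0$ let $V^\varepsilon$ be the infimum of $J^\varepsilon(Z):=J(Z)+\varepsilon\,\bE\|\dot Z\|_2^2$ over absolutely continuous admissible strategies. Then
\[
\lim_{\varepsilon\to0}\varepsilon V^\varepsilon=-\|a^*\|_2^2,\qquad\text{where}\quad a^*(t):=\tfrac12\big(s^*(T-t)-s\big)^+ .
\]
If $J^\varepsilon(Z^\varepsilon)\le V^\varepsilon+o(1/\varepsilon)$, then $\varepsilon|\dot Z^\varepsilon|\to a^*$ in $L^2(\mathbb P\otimes dt)$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[i)] In part ii) the inventory is close to a deterministic schedule plus a stochastic integral against the noise, as in \cite{FHX}. Without feedback, the limit of small instantaneous impact leads to semimartingale strategies; see Horst and Kivman \cite{HK}. By part iii), below the critical spread it leads instead to churning at a rate of order $1/\varepsilon$.
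\item[ii)] If $k=0$, then $c=c^0$ is the minimal cost of liquidating one share with a deterministic strategy and no spread. In this case \eqref{riccati} is linear and
\[
s^*=q\,\Big(\sum_{j\ge1}\varphi^{*j}\Big)*\Big(\frac{G(0)}2-c^0\Big).
\]
\item[iii)] By \eqref{sw} below, there is at most one horizon with $s^*(T)<\infty=w(T)$. Theorem \ref{thm-main} iii) covers this horizon. When $s\ge s^*(T)$, we make no claim there about the finiteness of $V(T,x)$ for general $x$ and $\mu$.
\end{itemize}
\end{remark}

\section{Analysis of the Riccati--Volterra equation}\label{sec-ric}

We first construct the smallest solution of \eqref{riccati}. We then approximate it from below by equations that correspond to implementable strategies, and finally we compute its limit at infinity.

\begin{proposition}\label{prop-basic}
The iterates $\cT^j0$ increase to a nondecreasing solution $w$ of \eqref{riccati}. It has the following properties.
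\begin{itemize}
\item[i)] If $f\ge0$ is Borel and $f\ge\cT f$ on $[0,T]$, then $f\ge w$ on $[0,T]$.
\item[ii)] The function $c$ is nonincreasing with $G(0)/2-w\le c\le G(0)/2$. The function $s^*$ is nondecreasing, and
\begin{equation}\label{sw}
s^*(T)\ge q\,w(\tau)\int_0^{T-\tau}\varphi(r)\,dr,\qquad\tau<T.
\end{equation}
\item[iii)] If $\Gamma$ is constant on $[0,T]$, then $w=0$ on $[0,T]$. If $\Gamma(r)\ne\Gamma(0)$, then $c(r)<G(0)/2$ and $w(r)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
The choice $\nu=\delta_0$ gives $c^f\le G(0)/2$, so $\cT f\ge0$. The map $\cT$ is monotone, and $\cT f(\tau)$ depends only on the restriction of $f$ to $[0,\tau]$. Since $-c^f(\tau)=\sup_\nu(-Q^f_\tau(\nu))$, monotone convergence and an exchange of suprema show that $\cT$ commutes with increasing limits.

Let $f$ be nondecreasing and $\tau<\tau'$. Then $Q^f_{\tau'}(\nu)\le Q^f_\tau(\nu)$ for every $\nu$ on $[0,\tau]$. Hence $c^f$ is nonincreasing, while $\varphi*f$ and $\cT f$ are nondecreasing. This proves the first assertion and ii). Part i) follows by induction from $f\ge0$.

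If $\Gamma$ is constant on $[0,T]$, then $c^0=G(0)/2$ and $\cT0=0$ on $[0,T]$. If $\Gamma(r)\neq\Gamma(0)$, then
\[
Q^0_r\big(\delta_0+a(\delta_r-\delta_0)\big)=\frac{G(0)}2+a\big(\Gamma(r)-\Gamma(0)\big)+O(a^2)
\]
as $a\to0$. Therefore $c(r)\le c^0(r)<G(0)/2$, and $w(r)>0$.
\end{proof}

Fix $T$ and put $H_u:=h(\cdot-u)$. The map $u\mapsto H_u$ is continuous from $[0,T]$ to $L^2([0,T];\bR^d)$. For bounded $f$ and a measure $\nu$ on $[t,T]$ we have
\begin{equation}\label{kernel}
Q^f_{T-t}(\nu)=\iint\Big(\frac12\Gamma(|u-u'|)+\lambda(u\wedge u'-t)-\int_0^Tf(T-r)\,H_u(r)\cdot H_{u'}(r)\,dr\Big)\nu(du)\nu(du').
\end{equation}
The integrand is continuous in $(t,u,u')$. Hence $Q^f_{T-t}(\nu)$, and likewise $\|h*\nu\|_2^2$, is continuous along weakly convergent sequences of measures with bounded total variation.

Let $\eta_1,\eta_2,\dots$ enumerate the nonzero measures on $[0,T]$ of mass zero whose density is a step function with rational values and breakpoints in $T\mathbb Q$. Put $t_j:=\min\operatorname{supp}\eta_j$, $\eta_0:=0$ and $t_0:=T$. We think of $\eta_j$ as a round trip with which the investor can answer a shock that occurs no later than $t_j$. For $m\in\mathbb N$ and bounded Borel $f\ge0$ define
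\begin{equation}\label{Tm}
\cT_mf(T-t):=\frac{G(0)}2-\min_{j\le m,\ t_j\ge t}Q^f_{T-t}(\delta_t+\eta_j)+\varphi*f(T-t),\qquad t\in[0,T].
\end{equation}

\begin{proposition}\label{prop-approx}
For each $m$ the equation $w_m=\cT_mw_m$ has a bounded Borel solution $w_m\ge0$ on $[0,T]$, and $w_m\uparrow w$ pointwise on $[0,T]$. The functions $s_m:=q\,\varphi*w_m$ are continuous and increase to $s^*$.
\end{proposition}

\begin{proof}
The map $\cT_m$ is monotone, and $\cT_m0$ is bounded and nonnegative. Since $h$ and $\varphi$ are bounded on $[0,T]$,
\[
|\cT_mf-\cT_mg|(\tau)\le C_m\int_0^\tau|f-g|(r)\,dr .
\]
The Picard iterates $\cT_m^j0$ therefore increase uniformly to a bounded fixed point $w_m$. From $\cT_m\le\cT_{m+1}\le\cT$ we get $w_m\le w_{m+1}\le w$. Let $w_\infty:=\lim_m w_m$.

For $t<T$, every measure on $[t,T]$ of mass zero is the weak limit of a bounded sequence of measures $\eta_j$ with $t_j\ge t$. To see this, choose $t'\in T\mathbb Q$ slightly larger than $t$ and divide $[t',T]$ into short intervals of equal length. Move the mass of $[t,t')$ to the first interval, spread the mass of each interval uniformly over it, and approximate the resulting values by rational numbers with sum zero. By \eqref{kernel} it follows that $\cT_mf\uparrow\cT f$ on $[0,T]$ for bounded $f$, the case $t=T$ being trivial.

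For $m\ge i$ we have $w_m=\cT_mw_m\ge\cT_mw_i$. Letting first $m\to\infty$ and then $i\to\infty$ gives $w_\infty\ge\cT w_\infty$. Hence $w_\infty=w$ by Proposition \ref{prop-basic} i). Finally, $s_m$ is a convolution of bounded functions, and $s_m\uparrow s^*$ by monotone convergence.
\end{proof}

\begin{proposition}\label{prop-infty}
In the setting of Theorem \ref{thm-all}, suppose that $\Gamma$ is not constant. Then $s^*(\infty):=\lim_{T\to\infty}s^*(T)$ is finite if and only if $n<1$, $\Theta>0$ and $\Phi$ is positive definite. In this case
\[
s^*(\infty)=\frac{q\,n\,\Theta}{2(1-n)} .
\]
\end{proposition}

\begin{proof}
Let $\bar w$ and $\bar c$ be the limits of $w$ and $c$ at infinity. By Proposition \ref{prop-basic}, $\bar w>0$ and $\bar c<G(0)/2$. Monotone convergence in \eqref{riccati} and \eqref{defs} gives
\begin{equation}\label{limit}
\bar w=\frac{G(0)}2-\bar c+n\bar w,\qquad s^*(\infty)=q\,n\,\bar w .
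\end{equation}

\textbf{Necessity.} Let $s^*(\infty)<\infty$. Then $\bar w<\infty$, and \eqref{limit} forces $n<1$ and $\bar c>-\infty$. The function $\Psi:=\Gamma-\Gamma(\infty)-2\bar wR$ is continuous and vanishes at infinity. Write $\Psi[\nu]:=\iint\Psi(|t-u|)\,\nu(dt)\nu(du)$. If $\nu$ has mass one and compact support in $\bR_+$, then
\[
Q^w_\tau(\nu)\ \downarrow\ \frac12\cE(\nu)-\bar w\int_0^\infty|h*\nu(r)|^2\,dr=\frac12\Gamma(\infty)+\frac12\Psi[\nu]\qquad\text{as }\tau\to\infty .
\]
Hence $2\bar c=\Gamma(\infty)+\inf_\nu\Psi[\nu]$, where the infimum runs over all such $\nu$.

Suppose that $\Psi[\nu']<0$ for some compactly supported $\nu'$ on $\bR_+$. Let $\nu''$ be the difference of $\nu'$ and its translate by $\ell>0$. Then $\nu''$ has mass zero, and $\Psi[\nu'']\to2\Psi[\nu']<0$ as $\ell\to\infty$. For large $\ell$ we obtain $\Psi[\delta_0+a\nu'']\to-\infty$ as $a\to\infty$, which contradicts $\bar c>-\infty$. So $\Psi$ is positive definite.

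Uniform distributions on long intervals now show that the infimum is zero. Thus $\bar c=\Gamma(\infty)/2$, and \eqref{limit} yields $\bar w=\Theta/(2(1-n))$. It follows that $\Theta>0$, that $\Psi=\Phi$, and that $s^*(\infty)$ has the stated value.

\textbf{Sufficiency.} Let $f$ be the constant $\Theta/(2(1-n))$. As $\Phi$ is positive definite, $Q^f_\tau(\nu)\ge\Gamma(\infty)/2$ for every $\nu$ of mass one. Hence $\cT f\le\Theta/2+nf=f$. Proposition \ref{prop-basic} i) gives $w\le f$, so $s^*(\infty)<\infty$.
\end{proof}

\section{The verification theorem}\label{sec-ver}

In this section $T$ and $x$ are fixed. For an admissible strategy we put
\[
L:=Z+M,\qquad v(t):=q\,\bE[\zeta^+_t+\zeta^-_t].
\]

\subsection{A representation of the cost functional}

\begin{lemma}\label{lem-state}
For every admissible strategy, $Y=\Gamma*dL$, and $M$ is a square integrable martingale with $\bE[M_t^2]=\int_0^tv(r)\,dr$. Almost everywhere on $[0,T]$,
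\begin{equation}\label{variance}
v=\sigma^2+q\,\bE\big[\varphi*d|Z|\big]+\varphi*v+\bE\,|h*dL|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The process $g:=\zeta^+-\zeta^-$ has bounded paths and satisfies $dU=dL+g\,dt$ and $g=\tilde\varphi*dU$ a.e. This linear Volterra equation has the unique solution $g=\psi*dL$. Hence $Y=\Gamma*dL$ and $k*dU=h*dL$. Adding the two intensities gives
\begin{equation}\label{sum}
q(\zeta^++\zeta^-)=\sigma^2+q\,\varphi*(d|Z|+dN^++dN^-)+|h*dL|^2\qquad\text{a.e.}
\end{equation}
The left side is the density of $\langle M\rangle$ and also of the compensator of $q(N^++N^-)$. Let $\tau_i$ be the time of the $i$-th order, and let
\[
e_i(t):=\bE\big[M^2_{t\wedge\tau_i}\big]=q\,\bE\big[N^+_{t\wedge\tau_i}+N^-_{t\wedge\tau_i}\big].
\]
This is $q\bar y$ times the expected number of orders up to $t\wedge\tau_i$, so it is finite. By \eqref{sum} and It\^o's isometry,
\begin{equation}\label{gronwall}
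e_i(t)\le\sigma^2T+C\int_0^t\Big(\bE\Big[1_{\{r\le\tau_i\}}\big(q|Z|_r+|h*dZ(r)|^2\big)\Big]+e_i(r)\Big)dr,
\end{equation}
where $C$ depends only on $T$ and the kernels. Since $\bE[|Z|_T^2]<\infty$, Gronwall's lemma bounds $e_i(T)$ uniformly in $i$. So $M$ is square integrable, and \eqref{variance} follows by taking expectations in \eqref{sum}.
\end{proof}

For a bounded Borel function $f\ge0$ let
\[
\cQ^f(Z):=\bE\left[\frac12\cE(dL)+\lambda\int_0^TX_r^2\,dr-\int_0^Tf(T-r)\,|h*dL(r)|^2\,dr\right].
\]

\begin{proposition}\label{prop-identity}
For every admissible strategy and every bounded Borel $f\ge0$, the quantities $J(Z)$ and $\cQ^f(Z)$ are finite, and
\begin{equation}\label{identity}
\begin{split}
J(Z)={}&\cQ^f(Z)-\int_0^T\Big(\frac{G(0)}2+\varphi*f-f\Big)(T-t)\,v(t)\,dt-\sigma^2\int_0^Tf(\tau)\,d\tau\\
&+\bE\int_{[0,T]}\big(s-q\,\varphi*f(T-t)\big)\,d|Z|_t .
\end{split}
\end{equation}
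Moreover, $\bE[\cE(dM)]=G(0)\bE[M_T^2]$.
\end{proposition}

\begin{proof}
Since $Y=\Gamma*dL$ and $\Gamma$ is continuous, splitting the double integral along the diagonal gives $\frac12\cE(dL)=\int Y_{t-}\,dL_t+\frac{G(0)}2[L]_T$. With $\Delta Y=G(0)\Delta L$ we obtain, path by path,
\begin{equation}\label{pathwise}
\int_{[0,T]}\Big(Y_t-\frac{G(0)}2\Delta Z_t\Big)dZ_t=\frac12\cE(dL)-\int_0^TY_{t-}\,dM_t-\frac{G(0)}2[M]_T .
\end{equation}
As $\Gamma$ has bounded variation on $[0,T]$, integration by parts yields
\begin{equation}\label{supY}
\sup_{t\le T}|Y_t|\le C\Big(|Z|_T+\sup_{t\le T}|M_t|\Big)\in L^2 .
\end{equation}
Thus the left side of \eqref{pathwise} is integrable. By the Burkholder--Davis--Gundy inequality, $\int Y_{t-}\,dM_t$ is a martingale. The same argument with $M$ in place of $L$ gives the formula for $\bE[\cE(dM)]$. Taking expectations in \eqref{pathwise},
\[
J(Z)=\cQ^f(Z)+\int_0^Tf(T-r)\,\bE|h*dL(r)|^2\,dr-\frac{G(0)}2\int_0^Tv(t)\,dt+s\,\bE|Z|_T .
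\]
We substitute for $\bE|h*dL|^2$ from \eqref{variance}. Since $\int_t^Tf(T-r)\varphi(r-t)\,dr=\varphi*f(T-t)$, Fubini's theorem gives \eqref{identity}.
\end{proof}

The next proposition says that no adapted strategy unwinds the shocks $dM_t$ more cheaply than a deterministic strategy unwinds each of them separately. It is proved in Appendix \ref{app}.

\begin{proposition}\label{prop-lower}
Let $w(T)<\infty$. Then every admissible strategy satisfies
\begin{equation}\label{Qlower}
\cQ^w(Z)\ge c(T)x^2+\int_0^Tc(T-t)\,v(t)\,dt .
\end{equation}
Under \eqref{coercive}, the functions $\chi_t$ of Theorem \ref{thm-limits} ii) exist, and \eqref{Qlower} remains true if we add the term $\frac\kappa2\bE\|X-x\chi_0-\int_0^T\chi_t\,dM_t\|_2^2$ to its right side.
\end{proposition}

\subsection{Strategies that approach the lower bound}

We no longer assume that $w(T)$ is finite. Fix $m$, and let $j(t)$ be the smallest index that attains the minimum in \eqref{Tm} for $f=w_m$. The sets $A_j:=\{t\in[0,T]:j(t)=j\}$ form a Borel partition of $[0,T]$, and $A_j\subset[0,t_j]$.

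\begin{proposition}\label{prop-linear}
Let $\nu$ be a measure on $[0,T]$ of mass $x$. There is an admissible strategy with
\begin{equation}\label{linear}
dZ=\nu+\sum_{j\le m}\xi_j\,\eta_j,\qquad \xi_j:=\int_0^T1_{A_j}(t)\,dM_t .
\end{equation}
For a constant $C$ that depends only on $T$, $m$ and the kernels, it satisfies
\begin{gather}
\sum_{j\le m}\bE[\xi_j^2]=\bE[M_T^2]\le C\big(\sigma^2+q^2+q\|\nu\|+\|h*\nu\|_2^2\big),\label{moment}\\
J(Z)=Q^{w_m}_T(\nu)-\sigma^2\int_0^Tw_m(\tau)\,d\tau+\bE\int_{[0,T]}\big(s-s_m(T-t)\big)\,d|Z|_t .\label{exact}
\end{gather}
\end{proposition}

\begin{proof}
The variable $\xi_j$ is determined at time $t_j$, and $\eta_j$ is an atomless measure on $[t_j,T]$. Given a finite history of orders, \eqref{state} and \eqref{linear} therefore determine $Z$, $\zeta^\pm$ and $M$ recursively over the finitely many intervals cut out by $t_0,\dots,t_m$. The intensities obtained in this way are predictable functionals of the history and are bounded for each finite history. By thinning a Poisson random measure we can construct the order process, one order at a time, up to its explosion time.

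The estimate \eqref{gronwall} holds for this process, since its derivation involves only times up to $\tau_i$. On $\{r\le\tau_i\}$, each $\xi_j$ with $t_j\le r$ equals $\int_0^{r\wedge\tau_i}1_{A_j}\,dM$, whose second moment is at most $e_i(r)$. The expectation in \eqref{gronwall} is thus bounded by
\[
C\big(q^2+q\|\nu\|+|h*\nu(r)|^2+e_i(r)\big).
\]
By Gronwall's lemma, $e_i(T)$ is bounded by the right side of \eqref{moment}, uniformly in $i$. Hence the expected number of orders is finite, the strategy is admissible, and \eqref{moment} holds.

Put $\nu_t:=\delta_t+\eta_{j(t)}$. Since $\eta_{j(t)}$ has mass zero and is carried by $[t,T]$,
\[
h*dL(r)=h*\nu(r)+\int_0^Th*\nu_t(r)\,dM_t,\qquad X_r=X^{0,\nu}(r)+\int_0^TX^{t,\nu_t}(r)\,dM_t .
\]
By It\^o's isometry,
\[
\bE[\xi_i\xi_j]=1_{\{i=j\}}\int_{A_j}v(t)\,dt,\qquad \bE\big[\xi_j\,\cE(\eta_j,dM)\big]=\int_{A_j}\cE(\eta_j,\delta_t)\,v(t)\,dt .
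\]
Together with $\bE[\cE(dM)]=\int_0^T\cE(\delta_t)v(t)\,dt$, this gives $\bE[\cE(dL)]=\cE(\nu)+\int_0^T\cE(\nu_t)v(t)\,dt$. Applying the isometry to $h*dL(r)$ and $X_r$ as well, we find
\[
\cQ^{w_m}(Z)=Q^{w_m}_T(\nu)+\int_0^TQ^{w_m}_{T-t}(\nu_t)\,v(t)\,dt .
\]
The equation $w_m=\cT_mw_m$ states that $Q^{w_m}_{T-t}(\nu_t)=(G(0)/2+\varphi*w_m-w_m)(T-t)$. So \eqref{identity} with $f=w_m$ reduces to \eqref{exact}.
\end{proof}

We now let $\nu$ alternate quickly between selling and buying. This generates volume at almost no impact cost.

\begin{lemma}\label{lem-churn}
Fix $m$ and the model parameters. There is a constant $C$ such that, for every bounded Borel function $a:[0,T]\to\bR_+$, some absolutely continuous admissible strategy satisfies
\[
\bE\big\||\dot Z|-a\big\|_2^2\le C(1+\|a\|_1),\qquad J(Z)\le C(1+\|a\|_1)^{1/2}+\int_0^T\big(s-s_m(T-t)\big)\,a(t)\,dt .
\]
\end{lemma}

\begin{proof}
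The measures $\nu^i(dt):=\big(x/T+a(t)\operatorname{sgn}\sin(it)\big)dt-b_i\,dt$, with $b_i:=T^{-1}\int_0^Ta(t)\operatorname{sgn}\sin(it)\,dt$, have mass $x$. The functions $\operatorname{sgn}\sin(i\,\cdot)$ tend to zero weakly in $L^2[0,T]$. Hence $b_i\to0$, and $\nu^i$ converges weakly to $(x/T)\,dt$ with bounded total variation.

By \eqref{kernel} we can choose $i$ such that $|b_i|\le1$ and such that $Q^{w_m}_T(\nu^i)$ and $\|h*\nu^i\|_2^2$ exceed their values at $(x/T)\,dt$ by at most one. These values do not depend on $a$. For the strategy \eqref{linear} with $\nu=\nu^i$, the estimate \eqref{moment} gives $\sum_j\bE[\xi_j^2]\le C(1+\|a\|_1)$. Since
\[
\big||\dot Z|-a\big|\le |x|/T+1+C\sum_{j\le m}|\xi_j|\qquad\text{a.e.},
\]
the first claim follows. The second follows from the first and \eqref{exact}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm-main}]
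i) By Proposition \ref{prop-approx} there is an $m$ with $s_m(T)>s$. By continuity, there is $b\in(0,T)$ such that $s_m(T-t)\ge s+b$ for $t\in[0,b]$. Lemma \ref{lem-churn} with $a=A\,1_{[0,b]}$ gives strategies with
\[
J(Z)\le C(1+Ab)^{1/2}-Ab^2,
\]
and this tends to $-\infty$ as $A\to\infty$.

ii) By Proposition \ref{prop-basic}, $w$ and $c$ are bounded on $[0,T]$, and by \eqref{riccati} we have $G(0)/2+\varphi*w-w=c$ there. So \eqref{lower} follows from \eqref{identity} with $f=w$ and from \eqref{Qlower}. The last claim holds because $s^*$ is nondecreasing.

iii) Necessity follows from i). Conversely, let $s\ge s^*(T)$ and $x=\mu=0$, and let $Z$ be admissible. For $\tau<T$ put $Z^\tau:=Z$ on $[0,\tau)$ and $Z^\tau_\tau:=0$. This leaves the intensities on $[0,\tau]$ unchanged, so $Z^\tau$ is admissible for the horizon $\tau$. By \eqref{sw} we have $w(\tau)<\infty$, and $s\ge s^*(\tau)$. Part ii) shows that the cost of $Z^\tau$ is nonnegative. Almost surely no order arrives at a given time, so this cost is
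\[
\bE\left[\int_{[0,\tau)}\Big(Y_t-\frac{G(0)}2\Delta Z_t\Big)dZ_t-Y_{\tau-}Z_{\tau-}+\frac{G(0)}2Z_{\tau-}^2+s\big(|Z|_{\tau-}+|Z_{\tau-}|\big)\right].
\]
At $\tau=T$ this expression equals $J(Z)$. By \eqref{supY} and dominated convergence it tends to $J(Z)$ as $\tau\uparrow T$. Hence $J(Z)\ge0$.

iv) If $\Gamma$ is constant on $[0,T]$, then $s^*(T)=0$ by Proposition \ref{prop-basic} iii). Otherwise $\Gamma(r)\ne\Gamma(0)$ for some $r<T$. Then $w(r)>0$, and $s^*(T)>0$ by \eqref{sw}. Finally, the relation $\Gamma=G+G*\psi$ is equivalent to $G=\Gamma-\Gamma*\tilde\varphi$, which gives \eqref{mart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-all} and Corollary \ref{cor}]
If $s\ge s^*(\infty)$, then $w$ is finite everywhere by \eqref{sw}. By Theorem \ref{thm-main}, each of a) and b) is therefore equivalent to $s\ge s^*(\infty)$. By Theorem \ref{thm-main} iv) and Proposition \ref{prop-infty}, so is c).

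For the corollary we may assume that $\Gamma$ is not constant. A positive definite function satisfies $|\Phi(t)|\le\Phi(0)$, and here
\[
\Phi(0)=\frac{\Theta}{1-n}\big(1-n-R(0)\big).
\]
Hence $n+R(0)\le1$. In the case of equality $\Phi\equiv0$, which is \eqref{rigid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-limits}]
i) Theorem \ref{thm-main} ii) gives $V\ge V_0$. Fix $m$ and a measure $\nu$ of mass $x$. The function $w_m$ is the same for all markets in the sequence. By \eqref{moment}, the expected turnover $\bE|Z|_T$ of the strategy \eqref{linear} stays bounded. Since $s\to0$ and $s_m\ge0$, \eqref{exact} yields
\[
\limsup V(T,x)\le Q^{w_m}_T(\nu)-\sigma^2\int_0^Tw_m(\tau)\,d\tau .
\]
Letting $m\to\infty$ and then taking the infimum over $\nu$ gives $\limsup V(T,x)\le V_0(T,x)$.

ii) Combine \eqref{identity} for $f=w$ with the second part of Proposition \ref{prop-lower}.

iii) We have $s-s^*(T-t)\ge-2a^*(t)$. Completing the square in \eqref{lower} gives
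\begin{equation}\label{square}
\varepsilon J^\varepsilon(Z)\ge\varepsilon V_0(T,x)+\bE\big\|\varepsilon|\dot Z|-a^*\big\|_2^2-\|a^*\|_2^2 .
\end{equation}
For the upper bound let $a_m(t):=\frac12(s_m(T-t)-s)^+$ and apply Lemma \ref{lem-churn} with $a=a_m/\varepsilon$. For $\varepsilon\le1$ we get
\[
\varepsilon V^\varepsilon\le C\sqrt\varepsilon-2\|a_m\|_2^2+\big(\|a_m\|_2+C\sqrt\varepsilon\big)^2 .
\]
Since $a_m\uparrow a^*$, it follows that $\limsup_{\varepsilon\to0}\varepsilon V^\varepsilon\le-\|a^*\|_2^2$. Both claims now follow from \eqref{square}.
\end{proof}

\section{Examples}\label{sec-ex}

\subsection{Exponential kernels}

Let $G(t)=\gamma e^{-\rho t}$, $\varphi_1(t)=\alpha e^{-\beta t}$, $\varphi_2=0$ and $k=0$, where $\gamma,\rho>0$ and $0<\alpha<\beta$. The expected imbalance $C_t:=\bE[N^+_t-N^-_t]$ satisfies
\[
dC_t=-(\beta-\alpha)C_t\,dt+\alpha\big(x-\bE[X_t]\big)\,dt .
\]
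This is the child order process of \cite{FHX}, and our impact process corresponds to $\gamma_1=\gamma_2=\gamma$ there. We have $n=\alpha/\beta$, $\Gamma(\infty)=0$ and $\Theta=\gamma$. The Fourier transform of $\Gamma(|\cdot|)$ is
\[
\widehat\Gamma(\omega)=2\gamma\,\frac{(\rho-\alpha)\omega^2+\rho\beta(\beta-\alpha)}{(\omega^2+\rho^2)(\omega^2+(\beta-\alpha)^2)} .
\]
By Theorem \ref{thm-all} and Bochner's theorem, there is no price manipulation on any horizon if and only if
\[
\alpha\le\rho\qquad\text{and}\qquad s\ge\frac{q\gamma\alpha}{2(\beta-\alpha)} .
\]
A model that retains only the expected flow detects the first condition but not the second. Since $\Gamma$ is analytic and not constant, Theorem \ref{thm-main} shows that for $s=0$ the value is $-\infty$ for all $T$, $x$, $\mu$ and $\lambda$, however small $\alpha$ is.

Theorem \ref{thm-limits} applies in full under the condition $\gamma(\rho-\alpha)+\lambda>0$, which is part of the standing assumption of \cite{FHX}. Indeed, let $\nu$ have mass zero and put $X:=X^{0,\nu}$. Then
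\[
Q^w_T(\nu)=\frac1{2\pi}\int_\bR\Big(\lambda+\frac{\omega^2}2\widehat\Gamma(\omega)\Big)|\widehat X(\omega)|^2\,d\omega .
\]
The weight is continuous, positive for $\omega\neq0$, and tends to $\gamma(\rho-\alpha)+\lambda$ at infinity. Since $|\widehat X|^2\le T\|X\|_2^2$, this implies \eqref{coercive}. Moreover,
\[
Q^w_T(\delta_0+\nu)=\frac\gamma2+\int_0^T\Gamma'(r)X(r)\,dr+Q^w_T(\nu)
\]
is bounded from below in $\nu$. So $c(T)$ is finite, and the linear equation \eqref{riccati} gives $w(T)<\infty$.

\subsection{Feedback from trends}

Let $\lambda=0$, $\varphi_1=\varphi_2$ and $n<1$, so that $\Gamma=G$ and $h=k$. Take $G(t)=\gamma e^{-\rho t}$ and $k(t)=\sqrt{2\theta n_Z}\,e^{-\theta t}$ with positive parameters. Then $R(t)=n_Ze^{-\theta t}$. Comparing Fourier transforms, we see that $\Phi$ is positive definite if and only if
\[
n_Z\le(1-n)\min\Big(\frac\rho\theta,\frac\theta\rho\Big).
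\]
Unless $\theta=\rho$, this is strictly stronger than $n+n_Z\le1$. A subcritical market with exponential resilience can thus be open to manipulation at every level of the spread, although no deterministic round trip is profitable.

Now let $G$ be any nonconstant propagator with a finite limit. Suppose that $d=1$, that $k(t)\sim k_0t^{-(1+b)/2}$ at infinity for some $k_0>0$ and $b\in(0,1)$, and that $n+R(0)=1$. By dominated convergence, $R(t)$ is asymptotic to a positive multiple of $t^{-b}$. If a finite spread rules out manipulation on all horizons, then Corollary \ref{cor} shows that $G(t)-G(\infty)$ decays like $t^{-b}$ as well. A power law for impact is forced here even though the order imbalance is a martingale in the absence of the investor. In \cite{Jaisson,JR}, by contrast, the power law comes from the persistence of order signs.

\section{Conclusion}\label{sec-con}

We characterized the absence of price manipulation in a linear impact model whose Hawkes order flow is both observed and excited by the large investor. The criterion is a lower bound on the spread, and it is computed from one scalar equation. The manipulation that it excludes works through the variance of the order flow and cannot be seen in a model of the expected flow.

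Several questions remain. We did not prove that an optimal strategy exists for a fixed order size. Our arguments also use that impact is linear and that the intensities have the form \eqref{state}, so concave impact, saturating excitation and leverage effects are not covered. Finally, we assumed that the investor's orders are as exciting as all others. Part of the empirical branching ratio reflects order splitting, as noted in \cite[Remark 2.8]{AB}. An empirical test of \eqref{criterion} would have to separate this part from reactions between traders.

\appendix

\section{The discrete time argument}\label{app}

We prove Proposition \ref{prop-lower}. The tool is the orthogonal decomposition that underlies certainty equivalence in linear-quadratic control.

\subsection{The deterministic problem}

Since $w(T)<\infty$, each $Q^w_{T-t}$ is a finite quadratic form and $c$ is bounded on $[0,T]$. Every measure $\nu$ on $[t,T]$ of mass $a$ satisfies
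\begin{equation}\label{det}
Q^w_{T-t}(\nu)\ge c(T-t)\,a^2 .
\end{equation}
For $a\ne0$ this follows by homogeneity. For $a=0$ we apply it to $\nu+b\delta_t$ and let $b\to0$.

Now assume \eqref{coercive}. If $\nu$ has mass zero and is carried by $[t,T]$, then $Q^w_{T-t}(\nu)=Q^w_T(\nu)$ and $X^{t,\nu}=X^{0,\nu}$. For $\nu,\nu'$ on $[t,T]$ of mass one, the parallelogram identity therefore gives
\[
Q^w_{T-t}(\nu)+Q^w_{T-t}(\nu')-2c(T-t)\ge\frac12Q^w_{T-t}(\nu-\nu')\ge\frac\kappa2\|X^{t,\nu}-X^{t,\nu'}\|_2^2 .
\]
So the inventories of all minimizing sequences converge to a common limit $\chi_t$. Letting $\nu'$ run through a minimizing sequence and arguing as for \eqref{det}, we get
\begin{equation}\label{det2}
Q^w_{T-t}(\nu)\ge c(T-t)\,a^2+\frac\kappa2\|X^{t,\nu}-a\chi_t\|_2^2
\end{equation}
for every $\nu$ on $[t,T]$ of mass $a$. For $t<t'$ we apply \eqref{det2} to a minimizing sequence for $c(T-t')$ and obtain
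\[
\frac\kappa2\big\|\chi_{t'}+1_{[t,t')}-\chi_t\big\|_2^2\le c(T-t')-c(T-t)+\lambda(t'-t).
\]
As $c$ is monotone, the map $t\mapsto\chi_t\in L^2[0,T]$ is bounded and continuous outside a countable set. In particular, the $L^2[0,T]$-valued integral $\int_0^T\chi_t\,dM_t$ is well defined.

\subsection{The discrete time model}

Let $u_i:=iT/p$ for $i=0,\dots,p$, and let $\lceil t\rceil$ be the first grid point not smaller than $t$. Let $dZ^p$, $dM^p$ and $dL^p$ be the images of $dZ$, $dM$ and $dL$ under $t\mapsto\lceil t\rceil$, and put $X^p:=x-Z^p$. We denote by $\cQ_p$ the expression $\cQ^w(Z)$ with $(L,X)$ replaced by $(L^p,X^p)$.

Consider the mutually orthogonal projections
\[
D_0:=\bE[\,\cdot\,|\mathcal F_0],\qquad D_i:=\bE[\,\cdot\,|\mathcal F_{u_i}]-\bE[\,\cdot\,|\mathcal F_{u_{i-1}}],\quad i\ge1,
\]
and the random measures $\nu_i:=\sum_jD_i(\Delta L^p_{u_j})\,\delta_{u_j}$, whose sum is $dL^p$. Since $L^p$ is adapted, $\nu_i$ is carried by $[u_i,T]$. Since $L_T=x+M_T$, the mass of $\nu_i$ is
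\[
a_0=x,\qquad a_i=M_{u_i}-M_{u_{i-1}},\quad i\ge1 .
\]
From $X^p=x+M^p-L^p$ we get
\[
D_iX^p_r=1_{\{r\ge u_i\}}\big(a_i-\nu_i([0,r])\big)=X^{u_i,\nu_i}(r).
\]
By orthogonality all cross terms have zero expectation. Using \eqref{det} and the fact that $c$ is nonincreasing, we find
\begin{equation}\label{discrete}
\cQ_p=\sum_{i=0}^p\bE\big[Q^w_{T-u_i}(\nu_i)\big]\ge\sum_{i=0}^pc(T-u_i)\,\bE[a_i^2]\ge c(T)x^2+\int_0^Tc(T-t)\,v(t)\,dt .
\end{equation}
Under \eqref{coercive} we may use \eqref{det2} instead. This adds to the right side the term
\begin{equation}\label{remainder}
\frac\kappa2\sum_{i=0}^p\bE\big\|X^{u_i,\nu_i}-a_i\chi_{u_i}\big\|_2^2=\frac\kappa2\,\bE\Big\|X^p-x\chi_0-\int_0^T\chi_{\lceil t\rceil}\,dM_t\Big\|_2^2 .
\end{equation}

\subsection{The continuous time limit}

We let $p\to\infty$ and treat the terms of $\cQ_p$ one at a time.
\begin{itemize}
\item The paths of $Z$ and $M$ have finite variation, and $\Gamma$ is uniformly continuous on $[0,T]$. So $\cE(dZ^p)\to\cE(dZ)$ and $\cE(dZ^p,dM^p)\to\cE(dZ,dM)$ almost surely. By integration by parts, both sequences are dominated by the integrable variable $C|Z|_T(|Z|_T+\sup_t|M_t|)$.
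\item We have $\bE[\cE(dM^p)]=G(0)\bE[M_T^2]=\bE[\cE(dM)]$, by orthogonality of martingale increments and Proposition \ref{prop-identity}.
\item We have $X^p\to X$ in $L^2(\mathbb P\otimes dt)$ by dominated convergence.
\item Let $\omega_p:=\sup_u\|H_{\lceil u\rceil}-H_u\|_2$, which tends to zero. Minkowski's inequality and It\^o's isometry give
\[
\bE\|h*dL^p-h*dL\|_2^2\le2\omega_p^2\big(\bE[|Z|_T^2]+\bE[M_T^2]\big).
\]
\end{itemize}
Hence $\cQ_p\to\cQ^w(Z)$, and \eqref{Qlower} follows from \eqref{discrete}. Under \eqref{coercive}, $\chi_{\lceil t\rceil}\to\chi_t$ boundedly for almost every $t$. By It\^o's isometry, \eqref{remainder} then converges to $\frac\kappa2\bE\|X-x\chi_0-\int_0^T\chi_t\,dM_t\|_2^2$. This proves Proposition \ref{prop-lower}. \hfill$\Box$

\end{document}
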